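# Sharpening Language Models: Tight Sample Complexity under Fixed, Adaptive, and Likelihood Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpening trains a language model to return its own most likely responses. Huang et al. (2024) bounded the number of base-model queries this takes. Their upper and lower bounds differ by polynomial factors, and their lower bounds exclude learners that can evaluate the likelihood of an arbitrary response. How many queries does sharpening need?

We determine the minimax sample complexity up to absolute constants for fixed-budget sampling, adaptive sampling, and arbitrary likelihood queries, under a weaker realizability assumption than theirs. We find that (i) the optimal rates do not depend on the sharpness parameter $\delta$, whereas every fixed-budget learner that outputs a member of the model class, including supervised fine-tuning, must pay $1/\delta$; (ii) the benefit of adaptive sampling is governed by ties among the most likely responses, and ranges from a factor $1/\epsilon$ down to $\log(1/\epsilon)$; and (iii) for large model classes, likelihood queries save only a logarithmic factor, so coverage remains necessary.

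## 1 Introduction

A language model can score a given response far more easily than it can find the response with the best score. Huang et al. (2024) proposed that self-improvement exploits this gap by moving the search into training, and called the process *sharpening*.

In their formulation, prompts are drawn from a distribution $\mu$ on $\mathcal X$, and the learner queries a base model $\pi_{\rm base}:\mathcal X\to\Delta(\mathcal Y)$. For a model $\pi$, let $Y^\pi(x)=\arg\max_y\pi(y\mid x)$. We write $Y^\star=Y^{\pi_{\rm base}}$ and call the elements of $Y^\star(x)$ *modes*. A model $\hat\pi$ is **$(\epsilon,\delta)$-sharpened** if
$$\mathbb P_{x\sim\mu}\big[\hat\pi(Y^\star(x)\mid x)\ge1-\delta\big]\ge1-\epsilon .$$
The learner knows a class $\Pi$ of at most $K$ models, and must succeed with probability $1-\rho$. Difficulty is measured by two coverage coefficients. With $p(x)=\pi_{\rm base}(Y^\star(x)\mid x)$ and $\bar p(x)=\max_y\pi_{\rm base}(y\mid x)$, we assume
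$$\mathbb E_\mu[1/p(x)]\le C,\qquad \mathbb E_\mu[1/\bar p(x)]\le\bar C. \tag{1}$$
The coefficients agree when modes are unique. Taking $\bar C=\infty$ drops the second condition.

The main result of Huang et al. (their Theorems 3.1 and 4.1) places the sample complexity with a fixed number of responses per prompt between
$$\frac{C\log K}{\epsilon^2\log(C/\epsilon)}\qquad\text{and}\qquad\frac{C\log(K/\rho)\log(1/\delta)}{\delta\epsilon^2}. \tag{2}$$
The upper bound is for SFT-Sharpening, which fits a maximum-likelihood model in $\Pi$ to best-of-$N$ responses. For adaptive sampling, their Theorems D.1 and D.2 give the bounds
$$\frac{C\log K}{\epsilon\log(C/\epsilon)}\qquad\text{and}\qquad\frac{\bar C\log(K/\rho)\log(1/\delta)}{\delta\epsilon}. \tag{3}$$
They ask whether the $1/\delta$ in (2) is needed. They also anticipate, in a footnote to their Theorem 4.3, that coverage stays necessary when arbitrary likelihoods can be queried. In (3), the ratio $\bar C/C$ can be arbitrarily large, so even the exponent of $\epsilon$ for adaptive sampling under coverage $C$ is undetermined. We settle all three points.

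### 1.1 Our Perspective: Finding Modes versus Confirming Them

Sampling finds a mode after at most $C$ draws on average. Confirming that no better response exists can cost $\min\{\bar C,C/\epsilon\}$ draws. The ratio of these costs,
$$\kappa:=\min\{\bar C/C,\ 1/\epsilon\},$$
governs the adaptive rates. Our adaptive algorithms let a weighted vote over $\Pi$ do most of the confirming, and audit the vote on a random subset of prompts.

### 1.2 Contributions

**Tight rates (Sections 3.3 and 4).** We show that the following are the minimax sample complexities, up to absolute constants, for every $\delta\in[0,1/2)$.

| Access to $\pi_{\rm base}$ | Minimax sample complexity |
|---|---|
| Fixed budget | $\mathsf R_{\rm fix}=\dfrac{C}{\epsilon^2}\Big(\log K+\log\dfrac1\rho\Big)$ |
| Adaptive sampling (for $K\ge\kappa$) | $\mathsf R_{\rm ada}=\dfrac{\kappa C}{\epsilon}\Big(\dfrac{\log K}{\log(2\kappa)}+\log\dfrac1\rho\Big)$ |
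| Likelihood queries | $\mathsf R_{\rm lik}=\min\Big\{K,\ \dfrac{\kappa C}{\epsilon}\Big(\dfrac{\log K}{\log(C/\epsilon)}+\log\dfrac1\rho\Big)\Big\}$ |

For $\bar C\ge C/\epsilon$, the second row raises the lower bound in (3) by a factor of order at least $1/\epsilon$. The third row confirms that coverage is necessary under likelihood queries.

**A weaker assumption (Section 3.1).** Our algorithms need only that some model in $\Pi$ has the same modes as $\pi_{\rm base}$. Each realizability assumption of Huang et al. implies this.

**Suboptimality of fine-tuning (Section 3.3).** The upper bound in (2) is tight for SFT-Sharpening at constant confidence, including the factor $\log(1/\delta)/\delta$. The factor $1/\delta$ is necessary for every fixed-budget learner whose output lies in $\Pi$.

### 1.3 Related Work

The framework is due to Huang et al. (2024), and our lower bounds extend their idea of hiding modes at rare prompts. Tomihari and Sato (2026) analyze distillation from a power of the base model, with a bound that retains $1/\delta$. Fu et al. (2026) prove a single-step lower bound of the same polynomial order as (2), and study iterates that sharpen toward their own modes. Foster et al. (2025) show that coverage is necessary for alignment with an external reward. Rajaraman et al. (2026) use an external verifier to decouple coverage from accuracy.

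We borrow several algorithmic ideas. The update in Step 1 of Algorithm 1 is a version of the learner of Joshi et al. (2025) for demonstrations with many correct answers, which is related to Syed and Schapire (2007). That learner returns a mixture, and converting its guarantee by Markov's inequality costs $1/\delta$. To avoid this we round independently across prompts and memorize frequent ones, as in Cotter et al. (2019) and Larsen et al. (2024).

Our labeling procedures draw on weighted majority (Littlestone and Warmuth, 1994), query by committee (Freund et al., 1997), and label-efficient prediction (Cesa-Bianchi et al., 2005). Logarithmic savings over halving are classical for exact membership queries (Hegedüs, 1995). In our setting no query reveals whether a response is correct.

**Notation.** The space $\mathcal X$ is countable and $\mathcal Y$ is finite; no bound depends on their sizes. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. Throughout, $K\ge2$, $2\le C\le\bar C\le\infty$, $\epsilon,\rho\in(0,2^{-7}]$, and $\delta\in[0,1/2)$. We set
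$$\lambda=\log(1/\rho),\qquad\Lambda=\log(K/\rho),\qquad n=\lceil\Lambda/\epsilon\rceil,\qquad N=\lceil C/\epsilon\rceil .$$
For weights $w$ on $\Pi$ and $A\subseteq\Pi$, we write $w(A)=\sum_{\pi\in A}w(\pi)$.

## 2 Sharpening Algorithms

A *labeler* $L$ is a randomized procedure that receives a prompt, queries the base model at that prompt, and returns a response. Its error is $\mathrm{err}(L)=\mathbb P[L(x)\notin Y^\star(x)]$, and $\mathrm{cost}(L)$ is its expected number of queries, both for $x\sim\mu$. We define $\mathrm{err}(f)$ in the same way for a function $f:\mathcal X\to\mathcal Y$. A function with error at most $\epsilon$ is an $(\epsilon,0)$-sharpened model.

Our algorithms build a labeler and then amortize it into a function that makes no queries.

### 2.1 Amortizing a Labeler

**Algorithm 1.** Given a labeler $L$:

1. Set $u\equiv1$ on $\Pi$. For $t=1,\dots,n$, define $f_t(x)\in\arg\max_y u(\{\pi:y\in Y^\pi(x)\})$. Draw $x_t\sim\mu$ and $y_t\sim L(x_t)$, and multiply each $u(\pi)$ by
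$$1+\tfrac12\mathbb I\{y_t\in Y^\pi(x_t)\}-\tfrac12\mathbb I\{f_t(x_t)\in Y^\pi(x_t)\}.$$
2. Draw a $\mathrm{Poisson}(\lambda/\epsilon)$ number of fresh prompts, label them with $L$, and record the likelihood of each label.
3. If $x$ occurred in Step 2, let $\hat f(x)$ be its label of highest likelihood. Otherwise let $\hat f(x)=f_{T(x)}(x)$, where the indices $T(x)$ are independent, uniform on $[n]$, and drawn once. Return $\hat f$.

With a fixed budget, we take $L$ to be best-of-$N$ sampling.

In the other two settings we train the labeler. Given a threshold $\eta\le1/3$, put
$$\ell=\log(1/\eta),\qquad q=\max\{1/\ell,\ \lambda/\Lambda\}\le1 .$$
Training starts from weights $w\equiv1$ on $\Pi$ and lasts $n$ rounds. Each round draws $x\sim\mu$ and runs a *label step* followed by an *audit step*. Let $L_t$ be the labeler that runs the label step on a private copy of the weights held at the start of round $t$. The trained labeler $\bar L$ runs $L_t$ for a fresh uniform $t\in[n]$ at every call.

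### 2.2 Labeling through Adaptive Sampling

Take $\eta=1/(3\sqrt\kappa)$. At the current prompt $x$, and always with the current weights, define
$$D(y)=\{\pi:y\notin Y^\pi(x)\},\qquad v(y)=\frac{w(D(y))}{w(\Pi)},\qquad\theta(y)=\tfrac12\max\{\pi_{\rm base}(y\mid x),1/N\}.$$
Thus $v(y)$ is the share of the vote that denies that $y$ is a mode.

**Algorithm 2.**

*Label step.* Sample a response $y$. While $v(y)>\eta$ and fewer than $N$ responses have been sampled, sample another response $y'$ and update as follows.

- If $y'$ is strictly more likely than $y$, zero the weights outside $D(y)$ and then set $y\leftarrow y'$.
- Otherwise multiply the weights in $D(y)$ by $1-\theta(y)$.

The final $y$ is the label.

*Audit step.* If $v(y)\le\eta$, then with probability $q$ sample up to $\lceil1/\theta(y)\rceil$ more responses, stopping at the first one strictly more likely than $y$. If one is found, zero the weights outside $D(y)$.

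### 2.3 Labeling through Likelihood Queries

Take $\eta=1/(3\sqrt N)$. Here the class proposes responses and the base model ranks them.

**Algorithm 3.**

*Label step.* Set $A_0=\Pi$ and $r=0$. While some $y$ satisfies $w(\{\pi\in A_0:y\in Y^\pi(x)\})\ge\eta\,w(\Pi)$, increment $r$, set $y_r=y$, and move this set of models from $A_0$ to a new set $A_r$. Then choose the label.

- If $r=0$, the label is arbitrary. If $r=1$, it is $y_1$. Neither case makes a query.
- If $r\ge2$, query the likelihoods of $y_1,\dots,y_r$. The label is the first $y_i$ of highest likelihood. Zero the weights in $A_j$ for all $j\in[r]\setminus\{i\}$.

*Audit step.* With probability $q$, do the following. Query the likelihood of the label. Sample responses until their number is at least $\min\{N,1/\pi_{\rm base}(z\mid x)\}$, where $z$ is the most likely sample so far. If $z$ is strictly more likely than the label, multiply the weights in $\{\pi\in A_0:z\in Y^\pi(x)\}$ by $\sqrt N$.

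The stopping rule in this audit is a truncation of the one in Appendix D of Huang et al.

## 3 The Statistical Framework

### 3.1 Mode Realizability

**Assumption 3.1.** Some $\pi^\circ\in\Pi$ satisfies $Y^{\pi^\circ}(x)=Y^\star(x)$ for all $x$.

**Lemma 3.1.** *Assumption 3.1 holds if $\Pi$ contains any one of the following: (a) $\pi_{\rm base}$; (b) the model proportional to $\pi_{\rm base}^{1+1/\beta}$ for some $\beta>0$; (c) the law of the most likely of $\tau$ samples from $\pi_{\rm base}$, for an almost surely finite stopping time $\tau\ge1$.*

In (c), ties go to the earliest sample. Choosing uniformly among tied samples gives the same law when $\tau$ depends only on likelihoods. Case (b) is Assumption 4.3 of Huang et al., and case (c) covers their Assumptions 4.1 and D.1.

### 3.2 Sample Complexity

A *sampling query* at $x$ returns $y\sim\pi_{\rm base}(\cdot\mid x)$ together with its likelihood. A *likelihood query* returns $\pi_{\rm base}(y\mid x)$ for a pair chosen by the learner.

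**Definition 3.1 (Access models).** The learner receives i.i.d. prompts from $\mu$.

- With a **fixed budget**, it sets in advance the number of prompts and a common number of sampling queries per prompt.
- With **adaptive sampling**, it decides while sampling when to move to the next prompt.
- With **likelihood queries**, it samples adaptively and may also make likelihood queries.

As in Huang et al., the sample complexity is the number of queries. Let $m^\star_{\rm fix}$, $m^\star_{\rm ada}$, and $m^\star_{\rm lik}$ denote the least $m$ with the following property in the respective access model. For all $\mathcal X,\mathcal Y$ and every $\Pi$ with $|\Pi|\le K$, some algorithm capped at $m$ queries returns an $(\epsilon,\delta)$-sharpened model with probability at least $1-\rho$, whenever (1) and Assumption 3.1 hold.

### 3.3 Fundamental Limits

**Theorem 3.1 (Lower bounds).** *We have $m^\star_{\rm fix}\gtrsim\mathsf R_{\rm fix}$ and $m^\star_{\rm lik}\gtrsim\mathsf R_{\rm lik}$. If $K\ge\kappa$, then $m^\star_{\rm ada}\gtrsim\mathsf R_{\rm ada}$.*

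*The fixed-budget bound remains true under each stronger condition of Lemma 3.1. So do the other two bounds once their $\log(1/\rho)$ terms are deleted, and in that form they also hold for the expected number of queries.*

When $\kappa=1$, the hard instances have unique modes. For larger $\kappa$, each prompt with a hidden mode is placed among about $\kappa$ prompts that look the same but have a plateau of tied modes. These decoys add little to $C$, yet the learner has to search them.

**Theorem 3.2 (Lower bound for proper learners).** *Let $0<\delta\le2^{-9}$ and $K\ge1/\delta$. There are a prompt distribution and a family of at most $K$ base models with $\mathbb E[1/p(x)]\le C$ such that the following holds for every $N_0\ge1$. Let $\Pi$ consist of the best-of-$N_0$ laws of the family, and consider algorithms that are $(\epsilon,\delta)$-sharpening with probability at least $7/8$ on every member.*

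1. *A fixed-budget algorithm whose output lies in $\Pi$ needs $\gtrsim C\log K/(\delta\epsilon^2)$ queries.*
2. *SFT-Sharpening with $N_0$ responses per prompt needs $\gtrsim C\log K\,\log(1/\delta)/(\delta\epsilon^2)$ queries.*

## 4 Analysis of the Sharpening Algorithms

### 4.1 Analysis of Amortization

**Proposition 4.1.** *Under Assumption 3.1, with probability at least $1-4\rho$, Algorithm 1 draws at most $3\lambda/\epsilon$ prompts in Step 2 and returns $\hat f$ with $\mathrm{err}(\hat f)\le10\,\mathrm{err}(L)+7\epsilon$.*

**Remark 4.1 (The role of ties).** With unique modes, $\delta$ is easy to remove: sharpen to $\delta=1/3$ and return the most likely response of the result. With ties this fails, because the correct mass can be spread thinly while the incorrect mass sits on one response. Majority voting over the $f_t$ fails for the same reason.

### 4.2 Analysis of the Labelers

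**Proposition 4.2.** *Suppose (1) and Assumption 3.1 hold. For either Algorithm 2 or Algorithm 3, with its own value of $\ell$, put*
$$B=\frac{\kappa C}{\epsilon}\Big(\frac\Lambda\ell+\lambda\Big).$$
*With probability $1-O(\rho)$, training makes $O(B)$ queries, $\mathrm{err}(\bar L)\lesssim\epsilon$, and $\mathrm{cost}(\bar L)\lesssim B/n$.*

An audit that catches an error improves the relative weight of $\pi^\circ$ by a factor $e^{\Omega(\ell)}$. Only $O(\Lambda/\ell)$ errors can therefore be caught, and auditing a $1/\ell$ fraction of rounds keeps the total number of errors at $O(\Lambda)$. The proof must also control the damage from samples that miss the modes, which push the weights the wrong way.

### 4.3 Main Result

**Theorem 4.1 (Minimax sample complexity of sharpening).** *For every $\delta\in[0,1/2)$,*
$$m^\star_{\rm fix}\asymp\mathsf R_{\rm fix},\qquad m^\star_{\rm ada}\asymp\mathsf R_{\rm ada},\qquad m^\star_{\rm lik}\asymp\mathsf R_{\rm lik},$$
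*where the lower bound on $m^\star_{\rm ada}$ assumes $K\ge\kappa$. Each upper bound is attained by an algorithm that makes one pass over $O(\Lambda/\epsilon)$ prompts and returns a deterministic model.*

Together with Theorem 3.2, this answers the question about $1/\delta$. The factor can be removed under the original assumption, but in general only by leaving the class $\Pi$.

By Lemma 3.1(b), the rate $\mathsf R_{\rm fix}$ is also attainable in the setting of the DPO guarantee of Huang et al. (their Theorem 4.2). It needs neither their margin condition nor their concentrability condition.

## 5 Conclusion

The cost of sharpening is determined by coverage, ties among modes, and the size of the class. Three questions remain.

- *Computation.* Our algorithms keep a weight for every model and take the coverage bounds as input. We do not know whether the rates can be attained with an optimization oracle.
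- *Misspecification.* Algorithms 2 and 3 discard models permanently, so they rely on exact mode realizability.
- *Remaining regimes.* We have not determined $m^\star_{\rm ada}$ for $K<\kappa$. In the two adaptive settings, the $\log(1/\rho)$ terms are proved tight under Assumption 3.1, and might improve under stronger assumptions.

## References

- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- A. Cotter, M. Gupta, H. Narasimhan. On making stochastic classifiers deterministic. *NeurIPS*, 2019.
- D. J. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.
- Y. Freund, H. S. Seung, E. Shamir, N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.
- S. Fu, Y. Wang, S. Hu, P. Wang, D. Tao. Why self-rewarding works. arXiv:2601.22513, 2026.
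- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- A. Huang, A. Block, D. J. Foster, D. Rohatgi, C. Zhang, M. Simchowitz, J. T. Ash, A. Krishnamurthy. Self-improvement in language models: The sharpening mechanism. arXiv:2412.01951, 2024.
- N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. *NeurIPS*, 2024.
- N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. J. Foster, A. Krishnamurthy. Learning to reason with curriculum I. arXiv:2603.18325, 2026.
- U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- A. Tomihari, I. Sato. Power distribution bridges sampling, self-reward RL, and self-distillation. arXiv:2605.04542, 2026.

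# Appendix: Proofs

## A Preliminaries

We write $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ for conditioning on everything before round $t$.

**Lemma A.1.** *Let $X_1,\dots,X_T\in[0,b]$ be adapted. Each of the following holds with probability at least $1-\rho$:*
$$\sum_tX_t\le2\sum_t\mathbb E_{t-1}X_t+b\lambda,\qquad\sum_t\mathbb E_{t-1}X_t\le2\sum_tX_t+2b\lambda .$$

**Proof.** On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp(\sum_t(X_t-2\mathbb E_{t-1}X_t)/b)$ and $\exp(\sum_t(\frac12\mathbb E_{t-1}X_t-X_t)/b)$ have mean at most one. Apply Markov's inequality. ∎

**Proof of Lemma 3.1.** Cases (a) and (b) are immediate. For (c), fix $x$, let $y_1,y_2,\dots$ be the samples, and put
$$c=\sum_{t\ge1}\mathbb P\big[\tau\ge t,\ y_1,\dots,y_{t-1}\notin Y^\star(x)\big]\in[1,1/p(x)].$$
The $t$-th event is independent of $y_t$. It is necessary for the $t$-th sample to be selected, and it is sufficient when $y_t$ is a mode. So $y$ is returned with probability at most $c\,\pi_{\rm base}(y\mid x)$, with equality for modes. The maximizers of this law are therefore exactly $Y^\star(x)$. ∎

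## B Proofs from Section 3.3

Every instance below has $d$ groups of *hard* prompts, and each hard prompt has mass $8\epsilon/d$. The remaining mass lies on one prompt with a fixed deterministic response.

Each group has an independent random secret and one *special* prompt. The group is *solved* if the output puts mass at least $1-\delta>1/2$ on the modes of that prompt. A run that does not halt solves nothing. We put $M_0=\lfloor C/(64\epsilon)\rfloor\ge4$, and we use $1-z\ge e^{-2z}$ for $z\in[0,1/2]$.

**Lemma B.1.** *Suppose an algorithm succeeds with probability at least $7/8$ on the random instance. Let $t>0$, and let $T_1,\dots,T_d\ge0$ be random variables with*
$$\mathbb P[\text{group $i$ is solved}]\le\tfrac9{16}+\mathbb P[T_i>t]\quad\text{for all }i.$$
*Then $\sum_i\mathbb ET_i>dt/16$.*

**Proof.** Otherwise Markov's inequality shows that the fraction $U$ of unsolved groups has $\mathbb EU\ge3/8$. Then $\mathbb P[U>1/8]\ge1/4$. On that event the output fails on prompts of mass $8\epsilon U>\epsilon$, a contradiction. ∎

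### B.1 Proof of Theorem 3.1

**Construction.** Let $k_0=\lceil\kappa/32\rceil$, so that $k_0\le\kappa$ and $8\epsilon k_0\le1/2$. Fix positive integers $k\le k_0$, $2\le M\le M_0$, $J\ge2$, and $R\ge3$. Group $i$ consists of prompts $x_{i,1},\dots,x_{i,k}$.

The distribution $P_0$ has three kinds of responses:

- $2M$ *plateau* responses, each of probability $1/(4M)$;
- $RM$ *light* responses, each of probability $1/(2RM)$;
- *candidates* $z_1,\dots,z_J$, each of probability zero.

For a set $S$ of $R$ light responses, $P_{j,S}$ is obtained from $P_0$ by moving all the mass of $S$ to $z_j$. The modes of $P_0$ form the plateau. The unique mode of $P_{j,S}$ is $z_j$, with probability $1/(2M)$.

The secret of group $i$ is a triple $(a,j,S)$, with $a\in[k]$ and $j\in[J]$ independent and uniform. The base model is $P_{j,S}$ at the special prompt $x_{i,a}$ and $P_0$ at the other prompts of the group. Condition (1) holds because
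$$\mathbb E[1/p]\le1+8\epsilon k+16\epsilon M\le\tfrac32+\tfrac C4\le C,\qquad\mathbb E[1/\bar p]\le1+32\epsilon kM\le kC\le\bar C.$$

Fix a partition $S_1,\dots,S_M$ of the light responses into sets of size $R$. We use three priors.

- **(A)** $J=2$ and $S=S_1$. There are $(2k)^d$ possible base models.
- **(B)** $J=M$ and $S=S_j$. There are $(kM)^d$ possible base models.
- **(C)** $d=1$, and $S$ is a uniform $R$-subset independent of $(a,j)$. The modes depend only on $(a,j)$, so a class of $kJ$ models satisfies Assumption 3.1.

Under (A) and (B), we may take $\Pi$ to be the family of possible base models, or its image under any map in Lemma 3.1. The arguments using these priors therefore apply under the stronger conditions.

**Coupling.** Fix a group $i$. The *null run* is the run in which all prompts of this group have distribution $P_0$ and the other groups are unchanged. It is independent of the secret $(a,j,S)$ of group $i$.

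A query *touches* the secret if it is made at $x_{i,a}$ and its sampled or evaluated response lies in $S\cup\{z_j\}$. The distributions $P_0$ and $P_{j,S}$ agree outside this set. We can therefore couple the real and null runs so that they coincide until the null run first touches the secret.

**Dependence on $K$.** Use prior (A) with sampling queries only, or prior (B) with both kinds of query. Each query of the null run to group $i$ touches the secret with probability at most $1/(kM)$. Under (A) the probability is $\frac1k\cdot\frac1{2M}$. Under (B), any query touches at most one of the $kM$ equally likely secrets.

Let $T_i$ count the real run's queries to group $i$, and let $t=kM/16$. Suppose the group is solved and $T_i\le t$. Then either one of the first $\lfloor t\rfloor$ null queries to the group touches the secret, or the runs coincide and the null output solves the group. The first event has probability at most $1/16$. The second has probability at most $1/J\le1/2$, because at most one candidate per prompt can receive mass above $1/2$. Lemma B.1 gives
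$$\sum_i\mathbb ET_i>dkM/256. \tag{4}$$

We now choose parameters, with $M=M_0$ unless stated otherwise.

- *Fixed budget.* Use (A) with $k=1$ and $d=\lfloor\log_2K\rfloor$. An algorithm with $m$ queries has $\sum_i\mathbb ET_i=8\epsilon m$. Hence $m\gtrsim C\log K/\epsilon^2$.
- *Adaptive sampling.* Use (A) with $k=k_0$. Since $K\ge\max\{2,\kappa\}$, we have $2k\le K$. Taking $d=\lfloor\log K/\log(2k)\rfloor$ gives $m\gtrsim\kappa C\log K/(\epsilon\log(2\kappa))$.
- *Likelihood queries, $K\ge k_0M_0$.* Use (B) with $k=k_0$ and $d=\lfloor\log K/\log(kM)\rfloor$. Since $kM\le(C/\epsilon)^2$, we get $m\gtrsim\kappa C\log K/(\epsilon\log(C/\epsilon))$.
- *Likelihood queries, $K<k_0M_0$.* Use (B) with $d=1$, $M=\min\{K,M_0\}$, and $k=\lfloor K/M\rfloor$. Then $kM\ge K/2$, so $m\gtrsim K\ge\mathsf R_{\rm lik}$. This case is complete.

Inequality (4) concerns expectations, so these bounds also hold for the expected number of queries.

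**Dependence on $\rho$: fixed budget.** Use (A) with $d=k=1$ and $M=M_0$. By Jensen's inequality, the null run avoids touching the secret with probability
$$\mathbb E\big(1-\tfrac1{2M}\big)^{T_1}\ge e^{-8\epsilon m/M}.$$
This event is determined by the null run alone, so conditionally on it the group is unsolved with probability at least $1/2$. Thus $\rho\ge\frac12e^{-8\epsilon m/M}$, and $m\gtrsim C\lambda/\epsilon^2$.

**Dependence on $\rho$: adaptive settings.** Use (C) with $k=k_0$, $M=M_0$, and $R=\max\{3,m\}$. For adaptive sampling take $J=2$. For likelihood queries with $K\ge k_0M_0$, take $J=\lfloor K/k\rfloor\ge4$. In the latter case we may assume $m\le kJ/8$, since otherwise $m\gtrsim K$.

Condition on the null run. With probability at least $1/2$ over $a$, it makes at most $2m/k$ queries at $x_{1,a}$. Fix such an $a$.

With probability at least $1/2$ over $j$, the candidate $z_j$ is neither evaluated at $x_{1,a}$ nor given mass above $1/2$ there by the null output. Indeed, at most one index is excluded under adaptive sampling, and at most $J/4+1\le J/2$ are excluded under likelihood queries.

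Independently, consider the light responses seen at $x_{1,a}$, of which there are at most $2m/k\le RM/2$. Given that the earlier ones lie outside $S$, each lies in $S$ with probability at most $2/M$. So $S$ avoids all of them with probability at least $(1-2/M)^{2m/k}\ge e^{-8m/(kM)}$.

When these three events occur, the runs coincide and the algorithm fails. Hence $\rho\ge\frac14e^{-8m/(kM)}$, and $m\gtrsim\kappa C\lambda/\epsilon$.

Combining the dependence on $K$ and on $\rho$ in each setting proves the theorem. ∎

### B.2 Proof of Theorem 3.2

**Construction.** Let $J=\lfloor1/\delta\rfloor$, $d=\lfloor\log K/\log J\rfloor$, and $M=M_0$. Group $i$ is a single prompt with a uniform secret $j_i\in[J]$. At this prompt the base model gives probability $1/(M(J-1))$ to each $z_l$ with $l\ne j_i$, and zero to $z_{j_i}$. The remaining mass $1-1/M$ is uniform on $MJ$ other responses. The modes are $\{z_l:l\ne j_i\}$, and $\mathbb E[1/p]\le1+8\epsilon M\le C$.

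The best-of-$N_0$ law for a secret $j\ne j_i$ gives equal mass to the $J-1$ responses $z_l$ with $l\ne j$. One of these is $z_{j_i}$, and $z_j$ gets no mass. Its mass on the true modes is thus at most $1-1/(J-1)<1-\delta$. An output in $\Pi$ therefore solves group $i$ only if it identifies $j_i$.

**Part 1.** Let $T_i$ count the samples at prompt $i$ that are modes. These counts are independent of the secrets. Given the counts and secrets, those samples are independent and uniform on the modes. Let $V$ be the number of modes not seen at prompt $i$. The posterior of $j_i$ is uniform on $V+1$ indices, so any guess is right with conditional probability at most $1/2$ unless $V=0$.

Put $t=\frac14(J-1)\log(J-1)$ and condition on a value $T_i\le t$. Then
$$\mathbb EV=(J-1)\big(1-\tfrac1{J-1}\big)^{T_i}\ge\sqrt{J-1}\ge16 .$$
The indicators that sum to $V$ are pairwise negatively correlated, so $\mathrm{Var}(V)\le\mathbb EV$. Chebyshev's inequality gives $\mathbb P[V=0]\le1/16$. Lemma B.1 now yields
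$$\sum_i\mathbb ET_i\gtrsim dJ\log J\gtrsim\log K/\delta .$$
The left side equals $8\epsilon m/M$, which proves Part 1.

**Part 2.** SFT-Sharpening depends only on the one selected response for each of its $n_0$ prompts. Repeat the argument with $T_i$ counting the selected responses at prompt $i$ that are modes. Now $\sum_i\mathbb ET_i\le8\epsilon n_0$, so $n_0\gtrsim\log K/(\delta\epsilon)$.

In addition, every member of $\Pi$ puts mass $(1-1/M)^{N_0}$ outside $\{z_1,\dots,z_J\}$ at every hard prompt. Success requires this mass to be at most $\delta$, so $N_0\ge\frac M2\log(1/\delta)$. Multiplying the two bounds proves Part 2. ∎

## C Proofs from Section 4

### C.1 Proof of Proposition 4.1

Write $\alpha=\mathrm{err}(L)$.

**Step 1.** By the choice of $f_t(x_t)$, the total weight $u(\Pi)$ never increases. Call a response correct if it is a mode. Let $E$ count the rounds with $y_t$ incorrect. Let $n_+$ count those with $y_t$ correct and $f_t(x_t)$ incorrect, and let $n_-\le E$ count the reverse.

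The final weight of $\pi^\circ$ is $(3/2)^{n_+}2^{-n_-}\le K$, so $n_+\le2.5\log K+2n_-$. The number of incorrect predictions is therefore
$$n_++(E-n_-)\le2.5\log K+2E.$$
Apply Lemma A.1 to $E$ and to the incorrect predictions. With probability $1-2\rho$, we have $E\le2n\alpha+\lambda$ and
$$\bar\alpha:=\frac1n\sum_t\mathrm{err}(f_t)\le\frac{5\log K+8n\alpha+6\lambda}n\le8\alpha+6\epsilon .$$

**Steps 2 and 3.** Condition on Step 1 and put $\nu=\lambda/\epsilon$. Let $a_x$ and $b_x$ be the probabilities that one example has prompt $x$ and a correct or incorrect label, respectively. Then $a_x+b_x=\mu(x)$ and $\sum_xb_x=\alpha$. Let $\alpha_x$ be the probability that $f_{T(x)}(x)$ is incorrect, so that $\sum_x\mu(x)\alpha_x=\bar\alpha$.

Let $I_x$ indicate that Step 2 contains no correct label for $x$. Let $W_x$ indicate that it contains an incorrect label for $x$ or that $f_{T(x)}(x)$ is incorrect. By Poisson splitting, all these indicators are independent, with
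$$\mathbb EI_x=e^{-\nu a_x},\qquad\mathbb EW_x\le\alpha_x+\nu b_x.$$

A correct label has higher likelihood than any incorrect one, so $\hat f(x)$ is incorrect only if $I_xW_x=1$. Hence $\mathrm{err}(\hat f)\le\alpha+\sum_xa_xI_xW_x$. Using $1-e^{-z}\le\min\{z,1\}$,
$$\mathbb E\exp\Big(\nu\sum_xa_xI_xW_x\Big)=\prod_x\Big(1+(1-e^{-\nu a_x})\,\mathbb EW_x\Big)\le\exp\Big(\nu\sum_x(a_x\alpha_x+b_x)\Big)\le e^{\nu(\bar\alpha+\alpha)}.$$
By Markov's inequality, with probability $1-\rho$,
$$\mathrm{err}(\hat f)\le2\alpha+\bar\alpha+\lambda/\nu\le10\alpha+7\epsilon.$$
Finally, the Poisson count exceeds $3\nu$ with probability at most $e^{(e-1)\nu-3\nu}\le\rho$. ∎

### C.2 Proof of Proposition 4.2

Call $x$ *good* if $p(x)\ge1/N$, and *bad* otherwise. By (1),
$$\mu(\text{bad})\le C/N\le\epsilon,\qquad\mathbb E(1-p(x))^N\le\mathbb E\frac1{Np(x)}\le\epsilon. \tag{5}$$
By Lemma A.1, the number $n_{\rm bad}$ of bad training prompts is $O(\Lambda)$ with probability $1-\rho$.

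The definition of $q$ and the bound $\min\{\bar C,N\}\le2\kappa C$ give
$$\frac{\Lambda/\ell+\lambda}q\le2\Lambda,\qquad qn\min\{\bar C,N\}+N\lambda\lesssim B. \tag{6}$$
Below we intersect a bounded number of events, each of probability at least $1-\rho$.

#### C.2.1 Algorithm 2

**Potential.** Weights outside $D(y)$ are zeroed only when $y$ is known not to be a mode, and then $\pi^\circ\in D(y)$. So $w(\pi^\circ)>0$ throughout. The potential $Z=w(\Pi)/w(\pi^\circ)$ starts at most $K$ and is always at least $1$.

Write $v=v(y)$ and $\theta=\theta(y)$ just before an update. There are four kinds of update.

1. *A loop iteration in which $y$ is a mode.* Here $Z$ is multiplied by $1-\theta v\le e^{-\eta/(2N)}$. Let $Q_t$ count these iterations in round $t$, and put $Q=\sum_tQ_t$.

2. *A loop iteration in which $y$ is not a mode and $x$ is good.* A strictly better response is drawn with probability $s\ge p(x)\ge2\theta$. In that case $Z$ is multiplied by $v$, and otherwise by $(1-\theta v)/(1-\theta)$. The conditional mean of the multiplier is
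$$sv+(1-s)\frac{1-\theta v}{1-\theta}=1-\frac{(1-v)(s-\theta)}{1-\theta}\le1 .$$
The product of all multipliers of this kind thus has mean at most one. It is at most $1/\rho$ with probability $1-\rho$.

3. *A loop iteration in which $y$ is not a mode and $x$ is bad.* Here $\theta=1/(2N)$ and the multiplier is at most $1/(1-\theta)$. Over one round, these multipliers have product at most $(1-\frac1{2N})^{-N}\le2$.

4. *An audit that finds a better response.* Call this a *hit*. It multiplies $Z$ by $v\le\eta$. Let $H$ count the hits.

Together these give $1\le K\,e^{-\eta Q/(2N)}\rho^{-1}\,2^{n_{\rm bad}}\,\eta^H$, and so
$$\frac{\eta Q}{2N}+\ell H\le\Lambda+n_{\rm bad}\lesssim\Lambda. \tag{7}$$

**Error.** An incorrect label with $v(y)>\eta$ requires $N$ samples without a mode. By (5), this event and the bad prompts together have probability at most $2\epsilon$.

Any other incorrect label leads to a hit with probability at least $q(1-(1-2\theta)^{1/\theta})\ge q/2$. Thus
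$$\mathrm{err}(L_t)\le2\epsilon+\frac2q\,\mathbb P_{t-1}[\text{hit in round }t].$$
Summing over $t$ and applying Lemma A.1, (7), and (6),
$$\sum_t\mathrm{err}(L_t)\le2n\epsilon+\frac{4(H+\lambda)}q\lesssim\Lambda. \tag{8}$$
Hence $\mathrm{err}(\bar L)\lesssim\epsilon$.

**Cost.** In a label step, the expected number of samples up to and including the first mode is at most $C$. All later samples are counted by $Q_t\le N$. Lemma A.1 and (7) give
$$\sum_t\mathrm{cost}(L_t)\le nC+2Q+2N\lambda\lesssim N\Lambda\sqrt\kappa\lesssim B,$$
where the last step uses $\ell\le3\sqrt\kappa$. Hence $\mathrm{cost}(\bar L)\lesssim B/n$.

An audit draws at most $2N$ samples. If the label is a mode, it draws at most $3/\bar p(x)$. Otherwise it draws at most $1/p(x)\le1/\bar p(x)$ in expectation. The expected audit cost of a round is therefore at most $3q\min\{\bar C,N\}$. Every round makes at most $3N$ queries, so Lemma A.1 and (6) bound the training cost by $O(B)$.

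#### C.2.2 Algorithm 3

**The weight of $\pi^\circ$.** Suppose $\pi^\circ\in A_j$ with $j\ge1$. Then $y_j$ is a mode and $y_1,\dots,y_{j-1}$ are not, so $y_j$ is the label. Consequently $w(\pi^\circ)$ is never zeroed, and an incorrect label implies $\pi^\circ\in A_0$.

Call an audit an *alarm* if $z$ is strictly more likely than the label, and a *hit* if in addition $z$ is a mode. Let $F$ and $H$ count alarms and hits. Each hit multiplies $w(\pi^\circ)$ by $\sqrt N$, so its final value is at least $N^{H/2}$.

**The total weight.** Let $Q_t\le1/\eta$ count the queries in the label step of round $t$, and put $Q=\sum_tQ_t$. Let $W$ be the total weight at the start of that round.

If $r\ge2$, the label step removes weight at least $(r-1)\eta W\ge\eta Q_tW/2$. If $r\le1$, then $Q_t=0$. By the stopping condition of the loop, an alarm adds at most $\sqrt N\eta W=W/3$. Since $1-z+\frac13\le\frac43e^{-3z/4}$, the round multiplies the total weight by at most $e^{-\eta Q_t/4}$, with an extra factor $4/3$ if there is an alarm. Therefore
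$$N^{H/2}\le K\,e^{-\eta Q/4}\,(4/3)^F. \tag{9}$$

**Alarms are offset by hits.** At a good prompt, an audit draws at least $\min\{N,1/\bar p(x)\}\ge1/p(x)$ samples. It therefore finds a mode with probability at least $1-1/e>1/2$.

Let $F'$ and $H'$ count alarms and hits at good prompts, and consider $(4/3)^{F'}N^{-H'/4}$. This quantity changes only when an incorrect label at a good prompt is audited. Since $N\ge16$, its multiplier then has conditional mean at most $\frac43(\frac12+\frac12\cdot\frac12)=1$. So with probability $1-\rho$,
$$(4/3)^F\le\rho^{-1}N^{H/4}(4/3)^{n_{\rm bad}}.$$
Substituting into (9) gives
$$\tfrac14H\log N+\tfrac14\eta Q\le\Lambda+n_{\rm bad}\lesssim\Lambda. \tag{10}$$
In particular $H\lesssim\Lambda/\ell$, because $\ell\le\log N$.

**Error and cost.** An incorrect label at a good prompt leads to a hit with probability at least $q/2$. So (8) holds again, and $\mathrm{err}(\bar L)\lesssim\epsilon$.

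By Lemma A.1, (10), and $\ell\le3\sqrt N$,
$$\sum_t\mathrm{cost}(L_t)\le2Q+2\lambda/\eta\lesssim\Lambda\sqrt N\lesssim N\Lambda/\ell\lesssim B.$$

An audit draws at most $N$ samples. It also stops once it has seen a mode and drawn $\lceil1/\bar p(x)\rceil$ samples, so it draws at most $3/\bar p(x)$ in expectation. The expected audit cost of a round is thus $O(q\min\{\bar C,N\})$. Every round makes $O(N)$ queries, so Lemma A.1 and (6) bound the training cost by $O(B)$. ∎

### C.3 Proof of Theorem 4.1

The lower bounds are Theorem 3.1.

For the upper bounds, it suffices to obtain error $O(\epsilon)$ within the stated numbers of queries and prompts, with probability $1-O(\rho)$. We abort any run that would exceed these numbers. Dividing $\epsilon$ and $\rho$ by an absolute constant then gives the claim, and changes each rate by only a constant factor.

**Fixed budget.** By (5), best-of-$N$ sampling has error at most $\epsilon$. Draw $4n$ prompts with $N$ responses each, and let Algorithm 1 use as many as it needs. Proposition 4.1 gives error $O(\epsilon)$ with $4nN\lesssim\mathsf R_{\rm fix}$ queries.

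**Adaptive sampling and likelihood queries.** Train $\bar L$ by Algorithm 2 or 3, condition on the event of Proposition 4.2, and run Algorithm 1. By Proposition 4.1, it reaches error $O(\epsilon)$ with at most $4n$ calls to $\bar L$.

Each call makes at most $N$ queries and has mean cost $O(B/n)$. By Lemma A.1 the calls cost $O(B+N\lambda)=O(B)$ in total. Under Algorithm 2, the likelihoods needed in Step 2 are already known. Under Algorithm 3, they take at most $3\lambda/\epsilon\lesssim B$ further queries.

We have $\ell\asymp\log(2\kappa)$ for Algorithm 2 and $\ell\asymp\log(C/\epsilon)$ for Algorithm 3. This gives $\mathsf R_{\rm ada}$ and the second expression in $\mathsf R_{\rm lik}$.

**The bound $m^\star_{\rm lik}\le2K$.** Process $n$ prompts while maintaining a set of surviving models, initially $\Pi$. Suppose two survivors have different mode sets at the current prompt $x$. Name them so that some $y$ lies in $Y^\pi(x)\setminus Y^{\pi'}(x)$, choose $y'\in Y^{\pi'}(x)$, and query both likelihoods.

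If $y$ is at least as likely as $y'$, then $Y^{\pi'}(x)\ne Y^\star(x)$, and we discard $\pi'$. Otherwise $y$ is not a mode, and we discard $\pi$. Repeat until the survivors agree at $x$.

This makes at most $2K$ queries in total and never discards $\pi^\circ$. All final survivors therefore have the correct modes on all $n$ prompts. A fixed model whose modes are wrong on mass greater than $\epsilon$ has this property with probability at most $e^{-n\epsilon}\le\rho/K$. By a union bound, with probability $1-\rho$, returning a mode of any fixed survivor at each prompt has error at most $\epsilon$. ∎
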